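\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Non-linear versus Asymmetric Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random projection compresses two vectors so that their inner product can still be estimated. Ryder, Karnin and Liberty improved it by data dependent linear pre-processing. They asked whether non-linear pre-processing or non-linear projections can do better, especially when both vectors come from the same source. We determine the largest possible gain for worst-case error on convex sets. If both vectors lie in one centrally symmetric convex set, every non-linear projection to $k$ dimensions is matched by an unbiased linear projection to $O(k^2)$ dimensions. For two different sets the bound is $O(\kappa k^2)$, where $\kappa$ measures the asymmetry that linear pre-processing cannot remove. Arbitrary $k$-bit interactive protocols are matched with $O(\kappa k^3)$ dimensions, and quantum protocols with $O(\kappa k^4)$. The constants are absolute. The first bound is tight jointly in $\kappa$ and $k$, and the other two are tight up to logarithms, even against linear sketches with arbitrary decoders.
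\end{abstract}

\section{Introduction}

Random projections (RPs) are the standard way to estimate $\ip{x,w}$ from short summaries of $x$ and $w$. Ryder, Karnin and Liberty \cite{RKL} showed how to use knowledge of the two sources: project $Ax$ and $A^{-\top}w$, for a matrix $A$ fitted to the data. This gains nothing when the sources coincide. Their paper ends by asking what can be gained from dependent output coordinates, from non-linear pre-processing, and from fully non-linear projections, with the symmetric setting as a main motivation.

We study these questions when $x$ and $w$ range over centrally symmetric convex sets $K$ and $L$, and each pair must be estimated to within $\eps$ with probability $2/3$. This is a worst-case counterpart of the mean variance used in \cite{RKL}. Convexity is natural in a comparison with linear methods, because a uniform variance bound for an unbiased linear projection passes from a data set to its symmetric convex hull. It is also necessary: without it the gain from non-linearity is unbounded (Section~\ref{sec:example}).

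Our main result is a tight trade-off. Let $\kappa\ge1$ be the factor by which $AK$ and $A^{-\top}L$ differ for the best $A$, so that $\kappa=1$ in the symmetric setting. Compare the best linear projection to $D$ dimensions with the best non-linear projection to $k$ dimensions. Once $D$ exceeds a constant multiple of $k$, the largest possible ratio of their errors is
\begin{equation}\label{eq:law}
\Theta\Big(k\cdot\min\big\{1,\sqrt{\kappa/D}\big\}\Big).
\end{equation}
In the symmetric setting, then, non-linearity can reduce the dimension to its square root and no further. A non-linear pre-processing step followed by an oblivious linear map already attains this gain.

The same law holds for $k$-bit sketches with arbitrary encoders and decoders. For interactive protocols the factor $k$ becomes $k^{3/2}$, and for quantum protocols it becomes $k^2$, both up to logarithms. One linear construction competes with all of them. It keeps $O(k)$ data dependent coordinates exactly and applies an asymmetric RP to the rest. Against classical sketches and protocols, Gaussian elimination with greedy pivots finds those coordinates in $O(k)$ steps. We give applications to matrix multiplication, linear prediction and kernel means.

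\section{Comparison with Previous Results}

For Euclidean balls, the costs of inner product estimation and dimension reduction are well understood \cite{AK,CR,HLPS,Jain}. For general sets, the standard route from a $k$-bit protocol to a factorization through Euclidean space loses a factor exponential in $k$, and the resulting maps are non-linear \cite{LS}.

Two lines of work do turn general algorithms into linear ones. Li, Nguyen and Woodruff \cite{LNW} treat turnstile streaming algorithms, which must be correct on very long streams with unrestricted intermediate states. Kallaugher and Price \cite{KP} show that such hypotheses are needed. Andoni, Krauthgamer and Razenshteyn \cite{AKR} obtain linear embeddings from distance sketches defined on a whole normed space, with a loss in approximation. We assume correctness only on $K\times L$, and with enough dimensions we preserve the accuracy. Large advantages for non-linear encoders on very different sets, such as dual $\ell_p$ balls, are implicit in the protocols of Andoni, B{\l}asiok and Filtser \cite{ABF}. Formula~\eqref{eq:law} says how much asymmetry such an advantage requires.

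The closest work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson \cite{GMRSW}, who study the estimation of $p^\top Fq$ for probability vectors $p,q$. They develop spectral upper and lower bounds, find complexity $\tilde\Theta(\eps^{-2/3})$ for the identity matrix, and show that it is essentially the easiest full-rank Boolean matrix. The interactive protocol in our example is a version of their upper bound, and our reduction from Gap-Hamming is in the spirit of their lower bound. What we add is the conversion of protocols into linear projections for all convex sets, and a matching lower bound for all linear sketches.

Several of our tools are classical. Blocks of maximal volume come from cross approximation \cite{GT}. Determinant arguments are standard for comparing $s$-numbers \cite{Pie,Ull}, and Krieg, Novak and Ullrich \cite{KNU} use them to bound the benefit of adaptive and randomized measurements. Lemma~\ref{lem:volume} belongs to that tradition and we claim no novelty for it. Choosing well-spread queries from a large rectangle is an idea from proofs of the Gap-Hamming lower bound \cite{CR,Vid,She}. Our example uses Count-Min hashing \cite{CM} and a soft covering argument in the style of Wyner \cite{Wyn}. Combining an exact low-rank part with an RP is also an old idea; see \cite[Section 2]{RKL}.

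\section{Linear and Non-linear Projections}\label{sec:main}

Throughout, $K,L\subset\R^d$ are non-empty, compact, convex and symmetric about the origin. The norm $\|\cdot\|$ is Euclidean, all maps are measurable, and $C$ denotes an absolute constant that may change between occurrences.

\subsection{Estimation Schemes}

\begin{definition}
A \emph{scheme of size $k\ge1$} for $(K,L)$ is one of the following. Each may depend arbitrarily on $K$ and $L$, and may use shared randomness.
\begin{enumerate}
\item A \emph{projection} is a random pair of maps $f:K\to\R^k$ and $g:L\to\R^k$, with output $\ip{f(x),g(w)}$. It is \emph{linear} if $f$ and $g$ are linear.
\item A \emph{sketch} encodes $x$ in $k$ bits. The output is computed from these bits and $w$.
\item A \emph{protocol} lets Alice, who holds $x$, and Bob, who holds $w$, exchange $k$ bits in any number of rounds. Bob produces the output.
\item A \emph{quantum protocol} does the same with $k$ qubits and any amount of prior entanglement.
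\end{enumerate}
The scheme has \emph{accuracy} $\eps$ if, for each $(x,w)\in K\times L$, its output is within $\eps$ of $\ip{x,w}$ with probability at least $2/3$. Its \emph{exponent} $\alpha$ is $1$ for projections and sketches, $3/2$ for protocols, and $2$ for quantum protocols.
\end{definition}

Projections need not be continuous or of bounded precision, and their coordinates may be dependent. Sketches include methods that compress both vectors.

\begin{definition}
The pair $(K,L)$ has \emph{asymmetry at most $\kappa$}, for $\kappa\ge1$, if some invertible $A$ satisfies
\begin{equation}\label{eq:kappa}
A^{-\top}L\ \subseteq\ AK\ \subseteq\ \kappa\,A^{-\top}L .
\end{equation}
Every pair has asymmetry at most $\infty$.
\end{definition}

If $K=L$ we may take $A=I$ and $\kappa=1$. We use the following standard fact \cite[Lemma 3.2]{RKL}. If $R$ has $r$ rows and independent uniform $\pm r^{-1/2}$ entries, then
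\begin{equation}\label{eq:rp}
\E\ip{Ru,Rv}=\ip{u,v},\qquad \operatorname{Var}\ip{Ru,Rv}\le 2\|u\|^2\|v\|^2/r .
\end{equation}

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Suppose that $(K,L)$ has asymmetry at most $\kappa$ and admits a scheme of size $k$, accuracy $\eps$ and exponent $\alpha$. For every $D\ge Ck$ it admits a linear projection of size $D$ and accuracy
\[
C\,\eps\,k^{\alpha}\min\big\{1,\sqrt{\kappa/D}\big\}.
\]
If $D\ge\kappa$, the projection can be taken unbiased, with standard deviation at most this quantity. In particular, $O(\kappa k^{2\alpha})$ dimensions suffice for accuracy $\eps$.
\end{theorem}

The dependence on all three parameters is optimal, up to a logarithmic factor in the size of the interactive schemes.

\begin{theorem}\label{thm:tight}
For all integers $k\ge2$, $D\ge1$ and all $1\le\kappa<\infty$, there is a pair with $L\subseteq K\subseteq\kappa L$ and the following properties.
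\begin{enumerate}
\item It has a projection of size $k$ and a sketch of size $3k$, both of accuracy $C/k$. It has a protocol and a quantum protocol of size $Ck\log k$, with accuracies $Ck^{-3/2}$ and $Ck^{-2}$ respectively.
\item For no random matrix $S$ with $D$ rows does any decoder that sees $S$, $Sx$ and $w$ have accuracy $\frac1{100}\min\{1,\sqrt{\kappa/D}\}$.
\end{enumerate}
\end{theorem}

The two theorems give \eqref{eq:law}. We now describe the construction behind the first.

A \emph{block} of size $j$ is a pair of $d\times j$ matrices $X,W$, with columns in $K$ and $L$ respectively, such that $G=X^\top W$ is invertible. Its \emph{residual} is the bilinear form
\begin{equation}\label{eq:schur}
B(x,w)=\ip{x,w}-x^\top WG^{-1}X^\top w
=\frac1{\det G}\det\begin{pmatrix}G&X^\top w\\ x^\top W&x^\top w\end{pmatrix}.
\end{equation}
The empty block has residual $\ip{x,w}$. The maps $x\mapsto G^{-\top}W^\top x$ and $w\mapsto X^\top w$ form a linear projection of size $j$ with error $|B(x,w)|$. We call the block \emph{symmetric} if $W=X$. In that case $B(x,w)=\ip{(I-P)x,(I-P)w}$, where $P$ projects orthogonally onto the column span of $X$.

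\begin{lemma}\label{lem:block}
If $(K,L)$ admits a scheme of size $k$, accuracy $\eps$ and exponent $\alpha$, then some block of size at most $Ck$ has $|B|\le C\eps k^\alpha$ on $K\times L$. If $K=L$, the block can be taken symmetric.
\end{lemma}

Thus any scheme, however it works, forces the inner product to be close to a form of low rank. We apply this to $AK$ and to $A^{-\top}L$, each paired with itself. Both sets turn out to lie near a common subspace of dimension $O(k)$. With $P$ the orthogonal projection onto that subspace, we use
\begin{equation}\label{eq:sketch}
\tilde x=\big(PAx,\ R(I-P)Ax\big),\qquad
\tilde w=\big(PA^{-\top}w,\ R(I-P)A^{-\top}w\big),
\end{equation}
writing the first components in an orthonormal basis of the subspace.

The block in Lemma~\ref{lem:block} maximizes a determinant, and so it may be expensive to find. A quick alternative is \emph{greedy pivoting}. Start with the empty block. At step $j$, append a pair $(x_j,w_j)\in K\times L$ that maximizes $|B|$ for the current block, and call the maximum $p_j$. If $p_j=0$, stop and set all later pivots to zero. When $K=L$, Cauchy--Schwarz lets us take $w_j=x_j$, and the procedure is pivoted Cholesky factorization.

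\begin{theorem}\label{thm:quick}
Let $m=k+2000$. If $(K,L)$ admits a sketch of size $k$ and accuracy $\eps$, then $\min_{j\le m}p_j\le16\,\eps m$. If it admits a protocol of size $k$ and accuracy $\eps$, then $\min_{j\le m}p_j\le44\,\eps m^{3/2}$.
\end{theorem}

So greedy pivoting achieves Lemma~\ref{lem:block} for sketches and protocols. Conversely, large pivots certify a communication lower bound. Theorem~\ref{thm:tight} is proved in Section~\ref{sec:example}, and the other statements in Appendix~\ref{sec:proofs}.

\section{Applications}

\subsection{Fast Matrix Multiplication}

To approximate $X^\top W$ for data matrices $X,W\in\R^{d\times n}$, let $K$ and $L$ be the symmetric convex hulls of their columns. A bilinear form attains its largest absolute value at vertices, so pivots can be chosen among the columns. This gives Algorithm~\ref{alg:fmm}. After $A$ is applied, the pivoting takes $O(mnd)$ operations. For a Gram matrix, where $W=X$, one takes $A=I$.

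\begin{algorithm}[ht]
\caption{Pivoted asymmetric projection}\label{alg:fmm}
\begin{algorithmic}
\STATE \textbf{Input:} $X$, $W$, a matrix $A$ satisfying \eqref{eq:kappa}, integers $m$ and $r$
\STATE Choose $m$ columns of $AX$, each farthest from the span of those chosen before it
\STATE Do the same, separately, for $A^{-\top}W$
\STATE Let $P$ project onto the span of all chosen columns, and draw $R$ with $r$ rows
\STATE Map the columns of $X$ and $W$ by \eqref{eq:sketch} to obtain $\tilde X$ and $\tilde W$
\STATE \textbf{Output:} $\tilde X^\top\tilde W$
\end{algorithmic}
\end{algorithm}

Suppose some $k$-bit sketch has accuracy $\eps$ on $K\times L$, and take $m=k+2000$. Using Theorem~\ref{thm:quick} in the proof of Theorem~\ref{thm:main} shows that every output entry is unbiased and has variance $O(\kappa k^2\eps^2/r)$.

\subsection{Linear Regression and Classification}

Here $x$ is a data point and $w$ is a predictor subject to a ridge constraint. For such queries the asymmetry drops out.

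\begin{corollary}
Let $L=\{w:\|Qw\|\le1\}$ with $Q$ invertible. For any $K$, a scheme of size $k$, accuracy $\eps$ and exponent $\alpha$ can be replaced by an unbiased linear projection of size $O(k^{2\alpha})$ and accuracy $\eps$.
\end{corollary}
\begin{proof}
Write the residual in Lemma~\ref{lem:block} as $B(x,w)=\ip{Mx,Qw}$. Maximizing over $w\in L$ gives $\|Mx\|\le C\eps k^\alpha$ on $K$. Append $RMx$ and $RQw$ to the coordinates of the block, and apply \eqref{eq:rp} and Chebyshev's inequality.
\end{proof}

\subsection{Kernel Means}

Let $F$ be a positive semidefinite kernel on a finite set. Estimating $p^\top Fq$ for distributions $p,q$ is the basic step in computing their maximum mean discrepancy. Landmarks together with a random projection are polynomially optimal for every such kernel.

\begin{corollary}
If a $k$-bit protocol estimates $p^\top Fq$ with accuracy $\eps$ for all distributions $p,q$, then so does an unbiased linear projection that uses $O(k)$ greedy landmarks and $O(k^3)$ random coordinates. For a $k$-bit sketch, $O(k^2)$ random coordinates suffice.
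\end{corollary}
\begin{proof}
Write $F(u,v)=\ip{\phi(u),\phi(v)}$ and $\mu_p=\E_{u\sim p}\phi(u)$. Fix $u_0$, and let $K$ be the symmetric convex hull of the points $(\phi(u)-\phi(u_0))/2$. Each point of $K$ has the form $(\mu_p-\mu_{p'})/2$. An inner product on $K\times K$ is therefore a signed average of four values $p^\top Fq$. Estimating each by a median of $O(1)$ runs gives a scheme for $(K,K)$ of size $O(k)$ and accuracy $\eps$.

Apply Theorem~\ref{thm:quick}. Since $\mu_p-\phi(u_0)\in2K$, every $\mu_p$ has squared distance $O(\eps k^\alpha)$ from the span of $\phi(u_0)$ and the $O(k)$ pivots. Now use \eqref{eq:sketch} with $A=I$, and \eqref{eq:rp}.
\end{proof}

\section{A Separating Example}\label{sec:example}

We prove Theorem~\ref{thm:tight}. The sets are built from a very large number of nearly orthogonal atoms. A non-linear encoder can decompose its input into atoms and hash their names. Under every linear map of small rank, however, a random atom looks like Gaussian noise.

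Put
\[
t=\tfrac1{100}\min\{1,\sqrt{\kappa/D}\},\qquad
\eta=\min\{t/10,k^{-2}\},\qquad \theta=\eta/\sqrt\kappa .
\]
We use the fact that two Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ have total variation distance at most $\Delta/(2\sigma)$.

\begin{lemma}\label{lem:atoms}
There are $d\ge\max\{D,100\}$ and $g_1,\dots,g_N\in\R^d$ with the following properties.
\begin{enumerate}
\item $|\ip{g_i,g_j}-\delta_{ij}|\le\theta$ and $\|g_j\|_\infty\le\theta$ for all $i,j$.
\item Let $J$ be uniform on $[N]$, and let $z\sim\mathcal N(0,I_d/d)$ be independent of $J$. For every $D\times d$ matrix $S$ with orthonormal rows, the law of $\sqrt d\,S(g_J+\theta z)$ is within $0.03$ of $\nu=\mathcal N(0,(1+\theta^2)I_D)$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the $g_j$ independently from $\mathcal N(0,I_d/d)$, with $d=\lceil C\theta^{-2}\ln N\rceil$, and let $N\to\infty$. Each of the at most $N^2+Nd$ scalar conditions in the first property fails with probability at most $2e^{-c\theta^2d}$, for an absolute $c>0$. For large $C$ they all hold with probability tending to one. In particular $\|g_j\|\le2$.

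Fix $S$. The points $y_j=\sqrt d\,Sg_j$ are independent standard Gaussians, and the law in question is $\nu_S=\frac1N\sum_j\mathcal N(y_j,\theta^2I_D)$. Its mean is $\nu$. Writing $\varphi_\theta$ for the density of $\mathcal N(0,\theta^2I_D)$, independence and a Gaussian integral give
\[
\E\,\chi^2(\nu_S\|\nu)\le\frac1N\int\frac{\E\,\varphi_\theta(u-y_1)^2}{\nu(u)}\,du
=\frac{(1+\theta^{-2})^D}{N}.
\]
So the expected total variation distance is at most $0.01$ for large $N$. Changing one $y_j$ changes this distance by at most $1/N$. By McDiarmid's inequality it exceeds $0.02$ with probability at most $e^{-N/5000}$.

Take a net of the matrices $S$ with radius $\theta/(100\sqrt d)$ in operator norm and size at most $(300\sqrt d/\theta)^{Dd}=e^{o(N)}$. With probability tending to one, the bound $0.02$ holds on the whole net. Passing from any $S$ to its nearest net point moves each $y_j$ by at most $\theta/50$, and hence moves $\nu_S$ by at most $0.01$.
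\end{proof}

Let $e_1,\dots,e_d$ be the standard basis and $\mathbb B$ the Euclidean unit ball. Define
\[
K=\conv\{\pm\sqrt\kappa\,g_j,\ \pm e_i\}+\eta\mathbb B,\qquad
L=\conv\{\pm g_j/\sqrt\kappa,\ \pm e_i\}+\theta\mathbb B .
\]
Then $L\subseteq K\subseteq\kappa L$. List the $N+d$ generators of $K$ as $u_l$, and the corresponding generators of $L$ as $v_l$. They satisfy $|\ip{u_l,v_{l'}}-\delta_{ll'}|\le\eta$, $\|u_l\|\le2\sqrt\kappa$ and $\|v_l\|\le2$. Any $x\in K$ and $w\in L$ can be written as
\[
x=\sum_la_lu_l+\xi,\qquad w=\sum_lb_lv_l+\xi',
\]
with $\|a\|_1,\|b\|_1\le1$, $\|\xi\|\le\eta$ and $\|\xi'\|\le\theta$. For every such representation,
\begin{equation}\label{eq:atoms}
|\ip{x,w}-\ip{a,b}|\le\eta+2\eta+2\sqrt\kappa\,\theta+\eta\theta\le6\eta .
\end{equation}

\paragraph{Non-linear schemes.}
Pre-process $x$ and $w$ into the admissible $a$ and $b$ of least Euclidean norm. Hash the indices $l$ independently and uniformly into $q$ buckets, and let $a',b'\in\R^q$ be the bucket sums. Then $\|a'\|_1,\|b'\|_1\le1$, and
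\[
\E|\ip{a',b'}-\ip{a,b}|\le\frac1q\sum_{l\ne l'}|a_l||b_{l'}|\le\frac1q .
\]
With probability at least $0.95$ we therefore have $|\ip{a',b'}-\ip{x,w}|\le20/q+6k^{-2}$.

Taking $q=k$ gives the projection. For the sketch, round the entries of $a'$ toward zero to multiples of $1/k$. This adds error at most $1/k$, and there are at most $2^k\binom{2k}k\le8^k$ possible results.

For the protocols take $q=k^2$. The parties exchange the positions of their entries that exceed $1/k$ in absolute value. Alice sends her entries at these at most $2k$ positions to precision $k^{-2}$. This costs $O(k\log k)$ bits and determines the contribution of these positions to within $k^{-2}$. The remaining parts $a'',b''$ have squared norms at most $1/k$.

Classically, Alice now sends the inner products of $a''$ with $k$ shared random sign vectors. They lie in $[-1,1]$, and she sends them to precision $k^{-2}$. By \eqref{eq:rp}, Bob obtains $\ip{a'',b''}$ to within $O(k^{-3/2})$ with probability $0.9$.

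In the quantum case Alice sends $\|a''\|$ to precision $k^{-2}$. If either remainder is zero, the parties are done. Otherwise, a Hadamard test on the normalized remainders passes $O(\log k)$ qubits between them and accepts with probability $(1+\cos\angle(a'',b''))/2$. Amplitude estimation \cite{BHMT} finds this probability to within $O(1/k)$, with success probability at least $8/\pi^2$, from $O(k)$ uses of the test and its inverse. The resulting error in $\ip{a'',b''}$ is $O(k^{-2})$. This proves the first part of Theorem~\ref{thm:tight}.

\paragraph{Linear maps.}
Suppose that some decoder has accuracy $t$. Let $J,z$ be as in Lemma~\ref{lem:atoms}, and let $i\in[d]$ and $s\in\{\pm1\}$ be uniform, all independent. Set
\[
x=\tfrac12(\sqrt\kappa\,g_J+\eta z)+2ts\,e_i,\qquad w=e_i .
\]
With probability at least $0.99$ we have $\|z\|\le2$. In that case $x\in K$, and \eqref{eq:atoms} gives $s\ip{x,w}\ge2t-6\eta>t$. The sign of the output therefore equals $s$ with probability at least $0.66$.

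Fix $S$ and the decoder's randomness so that this remains true. We may assume that $S$ has $D$ orthonormal rows, since enlarging its row space only helps the decoder. The decoder sees $i$ and
\[
2\sqrt{d/\kappa}\;Sx=\sqrt d\,S(g_J+\theta z)+4ts\sqrt{d/\kappa}\;Se_i .
\]
Given $i$, the laws of this vector for $s=1$ and $s=-1$ are within $0.06+4t\sqrt{d/\kappa}\,\|Se_i\|$ in total variation. Since $\E_i\|Se_i\|^2=D/d$, the average distance is at most $0.06+4t\sqrt{D/\kappa}\le0.1$. So $s$ can be guessed with probability at most $0.55$, a contradiction. \qed

\paragraph{Convexity is needed.}
Take $\kappa=1$, and keep only the points that have a representation with at most two non-zero coefficients. The lower bound above still applies. Hashing these representations into $20$ buckets has accuracy $6\eta$. The construction works for arbitrarily small $\eta$ with $t$ fixed, so the ratio of the errors is unbounded.

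\section{Future Directions}

Our example is random, and we do not know how to compute its non-linear pre-processing efficiently. Can the quadratic gain be attained by an explicit set with a fast encoder? Algorithm~\ref{alg:fmm} takes $A$ as an input. How well can the best $A$ in \eqref{eq:kappa} be approximated from the data? It also remains to remove the logarithms in the interactive cases, and to determine how \eqref{eq:law} changes when the failure probability is very small.

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

We use four published results. The communication bounds are for success probability $2/3$ and allow shared randomness.
\begin{itemize}
\item \emph{Index} \cite{ANTV}. Suppose Alice holds $s\in\{\pm1\}^\ell$ and sends one message, from which Bob must output $s_i$ for his own index $i$. The message needs at least $(1-H_2(1/3))\ell\ge0.08\,\ell$ bits.
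\item \emph{Gap-Hamming} \cite{CR}. For $s,t\in\{\pm1\}^n$, distinguishing $\ip{s,t}\ge2\sqrt n$ from $\ip{s,t}\le-2\sqrt n$ takes $\Omega(n)$ bits of interactive communication.
\item \emph{Inner product} \cite{CDNT}. For $s,t\in\{0,1\}^n$, computing $\ip{s,t}\bmod2$ takes $\Omega(n)$ qubits, even with prior entanglement.
\item \emph{Restricted invertibility} \cite{SS}. If $z_1,\dots,z_m\in\R^n$ satisfy $\sum_iz_iz_i^\top=I$, then some $\lfloor n/4\rfloor$ of them have Gram matrix at least $\frac n{4m}I$.
\end{itemize}

\begin{lemma}\label{lem:volume}
For every $n\ge1$ there are $\rho\ge0$ and a block of size less than $2n$ with $|B|\le\rho$ on $K\times L$, such that the following holds. For some $d\times2n$ matrices $X,W$ with columns in $K$ and $L$, the matrix $G=X^\top W$ has at least $n$ singular values that are at least $\rho/4$. If $K=L$, the block can be taken symmetric.
\end{lemma}
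\begin{proof}
Let $V_j$ be the maximum of $|\det X^\top W|$ over $d\times j$ matrices with columns in $K$ and $L$, and let $V_0=1$. If $V_j>0$, then by \eqref{eq:schur} a block attaining $V_j$ has $|B|\le V_{j+1}/V_j$. If $K=L$, a symmetric block attains $V_j$, because $|\det X^\top W|^2\le\det(X^\top X)\det(W^\top W)$.

If $V_{2n}=0$, take the first $j$ with $V_{j+1}=0$, and put $\rho=0$. Otherwise $V_0,\dots,V_{2n}$ are all positive. Put $\rho=\min_{n\le j<2n}V_{j+1}/V_j$, and use a block attaining $V_j$ for the minimizing $j$.

Let $G$ attain $V_{2n}$, with singular values $\sigma_1\ge\dots\ge\sigma_{2n}$. Then $\sigma_1\cdots\sigma_{2n}=V_{2n}\ge\rho^nV_n$. The product $\sigma_1\cdots\sigma_n$ is the operator norm of the matrix of all $n\times n$ minors of $G$. That matrix has order $\binom{2n}n\le4^n$ and entries bounded by $V_n$, so $\sigma_1\cdots\sigma_n\le4^nV_n$. Dividing gives $\sigma_n^n\ge\sigma_{n+1}\cdots\sigma_{2n}\ge(\rho/4)^n$.
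\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Apply Lemma~\ref{lem:volume} with $n=O(k)$ as specified below. We must bound $\rho$, and may assume $\rho>0$. Let $Gv_i=\sigma_iu_i$, for $i\le n$, give the top singular vectors and values. If $\|a\|^2\le1/(2n)$, then $\|a\|_1\le1$, so convexity and symmetry give $Xa\in K$ and $Wa\in L$.

\emph{Protocols and quantum protocols.} For $s,t\in[-1,1]^n$ put
\[
x(s)=\frac1{\sqrt2\,n}X\sum_{i\le n}\frac{\rho}{4\sigma_i}s_iu_i,\qquad
w(t)=\frac1{\sqrt2\,n}W\sum_{i\le n}t_iv_i .
\]
These lie in $K$ and $L$, and $\ip{x(s),w(t)}=\rho\ip{s,t}/(8n^2)$. If $\rho>4\eps n^{3/2}$, the sign of the output solves Gap-Hamming. If $\rho>16\eps n^2$, the output determines $\ip{s,t}$ exactly for $s,t\in\{0,1\}^n$. Take $n$ to be a large constant multiple of $k$. Then the first case is impossible for a protocol, and the second for a quantum protocol.

\emph{Sketches and projections.} Take $n=800k$ and $V=(v_1,\dots,v_n)$. We have $G^\top G\succeq(\rho^2/16)VV^\top$. Restricted invertibility, applied to the $2n$ rows of $V$, gives a set $T$ of $\ell=n/4$ indices such that the corresponding columns $G_T$ satisfy $G_T^\top G_T\succeq(\rho^2/128)I$. For $s\in\{\pm1\}^T$ put
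\[
a(s)=\frac\rho{8n}G_T(G_T^\top G_T)^{-1}s .
\]
Then $\|a(s)\|^2\le\frac{\rho^2}{64n^2}\cdot\frac{128}{\rho^2}\cdot\frac n4=\frac1{2n}$, so $Xa(s)\in K$. For $i\in T$, column $w_i$ of $W$ satisfies $\ip{Xa(s),w_i}=\rho s_i/(8n)$.

Suppose $\rho>8n\eps$. The sign of the output then solves Index on $\ell=200k$ bits, which needs at least $16k$ bits. This is impossible for a sketch.

For a projection, fix the shared randomness. Homogeneous halfspaces in $\R^k$ have VC dimension $k$. By Sauer's lemma there are at most $(e\ell/k)^k$ sets of the form $\{i\in T:\ip{z,g(w_i)}>0\}$ with $z\in\R^k$. Alice can name the set for $z=f(Xa(s))$ with at most $k\log_2(200e)+1<16k$ bits, and this again solves Index. Hence $\rho\le8n\eps$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The block from Lemma~\ref{lem:block} gives a deterministic linear projection of size at most $Ck$ and accuracy $C\eps k^\alpha$. This settles the case $D<\kappa$.

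Otherwise let $A$ satisfy \eqref{eq:kappa}, and put $K'=AK$ and $L'=A^{-\top}L$. The scheme gives one of the same kind, size and accuracy for $(K',L')$. Since $L'\subseteq K'$, it restricts to a scheme of accuracy $\eps$ for $(L',L')$. Since $K'/\kappa\subseteq L'$, dividing the second input by $\kappa$ and multiplying the output by $\kappa$ gives a scheme of accuracy $\kappa\eps$ for $(K',K')$.

Apply Lemma~\ref{lem:block} to both symmetric pairs, and let $P$ project onto the span of the two symmetric blocks. Its rank is $O(k)$, and
\[
\max_{x\in K'}\|(I-P)x\|^2\le C\kappa\eps k^\alpha,\qquad
\max_{w\in L'}\|(I-P)w\|^2\le C\eps k^\alpha .
\]
Use \eqref{eq:sketch} with $r=D-\operatorname{rank}P\ge D/2$ rows. By \eqref{eq:rp}, the estimate is unbiased and has variance at most $C\kappa\eps^2k^{2\alpha}/D$. Chebyshev's inequality completes the proof.
\end{proof}

Greedy pivoting controls only a determinant, so Theorem~\ref{thm:quick} needs communication lower bounds in terms of the determinant alone. We derive them from two lemmas. Below, $\gamma$ is the standard Gaussian measure on $\R^m$, and $\mathrm{KL}$ is relative entropy in nats.

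\begin{lemma}\label{lem:entropy}
Let $a\in\R^m$ and $U$ be jointly distributed, and put $\Delta=\mathrm{KL}(P_{a,U}\|\gamma\times P_U)$. Let $M$ be an $m\times m$ matrix. Suppose that for each $i$ there is a function $c_i$ with $\Pr[|(Ma)_i-c_i(U)|\le\delta]\ge1/2$. Then $|\det M|\le(4\delta)^me^{2\Delta}$.
\end{lemma}
\begin{proof}
Assume that $M$ is invertible, and put $y=Ma$. Under $\gamma$, the law of $y_i$ given $y_{<i}$ is Gaussian with a constant standard deviation $\tau_i$, and $\prod_i\tau_i=|\det M|$.

By the chain rule, $\Delta=\sum_i\mathrm{KL}(P_i\|Q_i)$. Here $P_i$ is the law of $(U,y_{\le i})$, and $Q_i$ is obtained from it by redrawing $y_i$ from that Gaussian conditional law. The event $|y_i-c_i(U)|\le\delta$ has probability $p\ge1/2$ under $P_i$, and probability $q\le\delta/\tau_i$ under $Q_i$. Data processing gives
\[
\mathrm{KL}(P_i\|Q_i)\ge p\ln(1/q)-\ln2\ge\tfrac12\ln(\tau_i/\delta)-\ln2 .
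\]
Summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:det}
Every $T\subseteq\R^m$ with $\gamma(T)>0$ contains $b_1,\dots,b_m$ with $|\det(b_1,\dots,b_m)|\ge\gamma(T)(\sqrt m/e)^m$.
\end{lemma}
\begin{proof}
Draw the $b_i$ independently from $\gamma$ conditioned on $T$, and let $\Sigma=\E\,b_1b_1^\top$. Their density is at most $(2\pi)^{-m/2}/\gamma(T)$, so their differential entropy is at least $\frac m2\ln(2\pi)+\ln\gamma(T)$. It is also at most $\frac12\ln((2\pi e)^m\det\Sigma)$. Hence $\det\Sigma\ge e^{-m}\gamma(T)^2$. Expanding the determinant and using independence gives
\[
\E\det(b_1,\dots,b_m)^2=m!\det\Sigma\ge(m/e^2)^m\gamma(T)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quick}]
Assume that $p_1,\dots,p_m>0$. Let $X,W$ be the block after $m$ steps, and let $G=X^\top W$. By \eqref{eq:schur}, $|\det G|=p_1\cdots p_m$, so it suffices to bound $|\det G|^{1/m}$.

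For $a\sim\gamma$, Chebyshev's inequality gives $\Pr[\|a\|_1>m]\le9/m<0.005$. Give Alice $Xa/m\in K$ if $\|a\|_1\le m$, and give her $0$ otherwise.

\emph{Sketches.} Let $U$ consist of the message and the shared randomness. In Lemma~\ref{lem:entropy} we then have $\Delta=I(a;U)\le k\ln2$. On the query $w_i$, the output multiplied by $m$ is within $\eps m$ of $(G^\top a)_i$ with probability at least $1/2$. Hence $|\det G|\le(4\eps m)^m4^k\le(16\eps m)^m$.

\emph{Protocols.} Give Bob $Wb/m$ for an independent $b\sim\gamma$, with the same convention. Call a run successful if its output, multiplied by $m^2$, is within $\eps m^2$ of $a^\top Gb$. Fix the randomness so that success has probability at least $0.65$.

The transcripts partition the pairs $(a,b)$ into at most $2^k$ rectangles. Those of measure less than $2^{-k}/20$ have total measure at most $0.05$. So some rectangle $S\times T_0$ has measure at least $2^{-k}/20$ and conditional success probability at least $0.6$.

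Let $T$ consist of those $b\in T_0$ for which success has probability at least $1/2$ when $a$ is drawn from $\gamma$ conditioned on $S$. Then $\gamma(T)\ge\gamma(T_0)/5$, so $\gamma(S)\gamma(T)\ge2^{-k}/100$.

Choose $b_1,\dots,b_m\in T$ by Lemma~\ref{lem:det}. Inside the rectangle, Bob's output depends only on $b$. We may therefore apply Lemma~\ref{lem:entropy} to $\gamma$ conditioned on $S$, with $U$ constant, $\Delta=\ln(1/\gamma(S))$, and rows $(Gb_i)^\top$. This gives
\[
|\det G|\;\gamma(T)\,(\sqrt m/e)^m\le(4\eps m^2)^m\,\gamma(S)^{-2}.
\]
It follows that
\[
|\det G|\le(4e\,\eps m^{3/2})^m\cdot10^4\,4^k\le(16e\,\eps m^{3/2})^m .
\]
Since $16e<44$, the theorem follows.
\end{proof}

\end{document}
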